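\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{A Spectral Conjugate Gradient Method for Convex Problems with
Optimal Iteration Complexity Independent of Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonlinear conjugate gradient methods are often applied to smoothed
nonsmooth problems, but their complexity bounds deteriorate as the
smoothing parameter $\lambda$ tends to zero. We remove this dependence
for convex functions with a bounded initial level set. With any Wolfe
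line search, a damped spectral conjugate gradient method reaches accuracy
$\varepsilon$ in $O(G^2R^2/\varepsilon^2)$ iterations, and in
$O(G^2/(\mu_0\varepsilon))$ iterations under $\mu_0$-strong convexity.
Here $G$ and $R$ bound the gradient and the distance to the solution set
on the level set. The method needs no problem constants and no restarts.
Both estimates are cases of a bound under a growth condition, which is
optimal in order for gradient-span methods. A restarted variant converges
linearly on sharp problems, and we apply it to compressed sensing.
Established formulas behave differently. For Wolfe constants
$\delta<\sigma$ with $\delta\le1/2$, the worst-case error of the Dai--Yuan
method after $N$ iterations has the exact order
$GRN^{-\delta/(1+\sigma)}$. For $\delta\le1/6$, the modified Dai--Liao
spectral method can need more than $1/(5\lambda)$ iterations to halve the
error of a Huber-smoothed $\ell_1$ regression problem in four variables.
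\end{abstract}

\end{frontmatter}

\section{Introduction}

We work in $\R^m$ with the Euclidean inner product $\la\cdot,\cdot\ra$ and
norm $\|\cdot\|$. Given a continuously differentiable $f:\R^m\to\R$, we
seek a point at which $f$ takes its least value $f^*$. The set of such
points is denoted by $\Omega$. A line search method computes
\[
x_{n+1}=x_n+\alpha_nd_n\quad\text{for all }
n\in\mathbb N_0=\mathbb N\cup\{0\}.
\]
We write $g_n=\nabla f(x_n)$, $s_n=x_{n+1}-x_n$, $y_n=g_{n+1}-g_n$ and
$\Delta_n=f(x_n)-f^*$. The stepsize is usually subject to the Wolfe
conditions
\begin{equation}\label{wolfe}
f(x_{n+1})\le f(x_n)+\delta\alpha_n\la g_n,d_n\ra,\qquad
\la g_{n+1},d_n\ra\ge\sigma\la g_n,d_n\ra,
\end{equation}
where $0<\delta<\sigma<1$. The strong Wolfe conditions also require
$\la g_{n+1},d_n\ra\le-\sigma\la g_n,d_n\ra$.

A spectral conjugate gradient (CG) method \cite{BM} takes
\begin{equation}\label{dir}
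d_0=-g_0,\qquad d_n=-\theta_ng_n+\beta_{n-1}d_{n-1}\quad\text{for }n\ge1.
\end{equation}
The case $\theta_n=1$ includes the methods of Hestenes and Stiefel,
Polak and Ribi\`ere, Dai and Liao, and Hager and Zhang; see the survey
\cite{HZ}. It also includes the method of Dai and Yuan \cite{DY}, for which
$\beta_n=\|g_{n+1}\|^2/\la d_n,y_n\ra$. Sahu, Sharma, Gautam and Reich
\cite{SSGR} recently proposed a modified descent Dai--Liao spectral
method, MDDLSCG. Under \eqref{wolfe}, its conjugate parameter has the form
\[
\beta_n=\frac{\la g_{n+1},z_n\ra-t_n\la g_{n+1},s_n\ra}{\la d_n,z_n\ra},
\qquad z_n=y_n+\nu\|g_n\|^rs_n,
\]
and its spectral parameter $\theta_{n+1}$ equals $1$ whenever
$\la g_{n+1},s_n\ra=0$. They proved that $\liminf\|g_n\|=0$ for strong
Wolfe steps, a bounded level set and a Lipschitz gradient. They then
applied the method to compressed sensing, replacing the absolute value by
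the Huber function
\begin{equation}\label{huber}
\psi_\lambda(s)=\begin{cases}s^2/(2\lambda),&\text{if }|s|\le\lambda,\\
|s|-\lambda/2,&\text{if }|s|>\lambda.\end{cases}
\end{equation}

This use of smoothing \cite{Nes} is common, and it exposes a gap in the
theory. An accurate model needs a small $\lambda$, and then the Lipschitz
constant $L$ of the gradient is of order $1/\lambda$. The known rates of
nonlinear CG methods depend on $L$. This applies to the bounds of Das
Gupta et al.\ \cite{DFST} and to the accelerated hybrid of Karimi and
Vavasis \cite{KV}. Kuruzov, Dorofeev and Gasnikov \cite{KDG} show that
even CG with an exact plane search can need a number of iterations
proportional to the condition number. Asl and Overton \cite{AO} study the
effect of smoothing on limited memory BFGS numerically. It is therefore
natural to ask whether a method of the form \eqref{dir}, with the ordinary
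line search \eqref{wolfe}, can have a rate that survives as
$\lambda\to0$, and how good that rate can be.

The closest earlier work is that of Wolfe \cite{Wolfe} and Lemar\'echal
\cite{Lem}. Their conjugate subgradient methods treat the CG direction as
an average of past subgradients and reset it by means of prescribed
tolerances. We borrow this view of the direction. Related methods have
complexity bounds for Goldstein stationarity \cite{ZLJSJ,KL}. Optimal
rates for nonsmooth convex problems \cite{NY} are attained by subgradient
methods, by suitably tuned bundle methods \cite{DG}, and by a line search
method that keeps the initial point as an anchor \cite{DT}. Parallel
restart schemes adapt to unknown growth constants \cite{RG}. We know of no
earlier proof of optimal nonsmooth rates for an iteration of the form
\eqref{wolfe}--\eqref{dir}.

The purpose of this paper is to answer the above question for convex
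functions with a bounded initial level set. We insert the factor $n/(n+p)$
into the spectral Fletcher--Reeves method of Zhang, Zhou and Li
\cite{ZZL}. With one value of $p$, depending only on $\delta$ and
$\sigma$, the method attains the optimal nonsmooth iteration complexity
both for general convex functions and under quadratic growth
(Theorem~\ref{main} and Proposition~\ref{opt}). Adaptive restarts give a
linear rate on sharp problems (Theorem~\ref{linear}).

We then show that the formula matters. With exact line searches that
satisfy the strong Wolfe conditions for $\delta\le1/6$, MDDLSCG can need
$1/(5\lambda)$ iterations for a task on which the restarted method needs a
bounded number (Theorem~\ref{DL}). The Dai--Yuan method lies in between.
It has a rate independent of smoothing, and for $\delta\le1/2$ the
exponent of that rate is exactly $\delta/(1+\sigma)$
(Theorem~\ref{DYthm}). Finally, we obtain a recovery guarantee for
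compressed sensing under a robust null space condition
(Theorem~\ref{CS}). All these results count iterations. The cost of the
line search is estimated in Remark~\ref{cost}.

\section{Preliminaries}

We use the following assumption.
\begin{enumerate}
\item[(A)] The function $f$ is convex and continuously differentiable, and
the level set $\{x:f(x)\le f(x_0)\}$ is bounded.
\end{enumerate}
Under (A), a Wolfe step exists along every descent direction. We suppose
that $g_n\ne0$, since otherwise $x_n\in\Omega$. For $0<t\le\Delta_0$, put
\[
G(t)=\max_{f(x)\le f^*+t}\|\nabla f(x)\|,\qquad
R(t)=\max_{f(x)\le f^*+t}\dist(x,\Omega),
\]
and let $G=G(\Delta_0)$ and $R=R(\Delta_0)$. Convexity gives
$\Delta_n\le\|g_n\|\dist(x_n,\Omega)$ and $G(t)R(t)\ge t$. Throughout,
\[
\rho=\frac{\delta}{1+\sigma}\in\Big(0,\frac12\Big).
\]

\begin{lemma}\label{avg}
Let $c\in(0,1)$, $W',w>0$ and $u',v,\eta\ge0$. Put $W=W'+w$ and
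$u=(W'u'+wv)/W$. If $v\le(1-c)u+c\eta$, then
\[
uW^c\le u'(W')^c+\eta wW^{c-1}.
\]
\end{lemma}

\begin{proof}
With $x=w/W$, the hypothesis gives $(1-(1-c)x)u\le(1-x)u'+cx\eta$. The
factor $1-(1-c)x$ is at least $c$, and by concavity it is at least
$(1-x)^{1-c}$. Hence $u\le(1-x)^cu'+x\eta$. Now multiply by $W^c$.
\end{proof}

The next lemma lists standard properties of convolution.

\begin{lemma}\label{moll}
Let $\phi$ be convex and $K$-Lipschitz. Let $f$ be its convolution with a
smooth even probability density supported in the ball of radius $r_0$.
Then $f$ is smooth and convex, $\|\nabla f\|\le K$, and
$\phi\le f\le\phi+Kr_0$. Let $B$ be the ball of radius $2r_0$ about $x$.
If $\phi$ is affine on $B$, then $f$ and $\phi$ have the same value and
gradient at $x$. If $\phi$ is independent of the $i$th coordinate on $B$,
then $\partial_if(x)=0$.
\end{lemma}

\section{A damped spectral conjugate gradient method and its complexity
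analysis}

Given damping factors $\gamma_n\in[0,1]$, we use \eqref{dir} with
\begin{equation}\label{par}
\beta_{n-1}=\gamma_n\frac{\|g_n\|^2}{\|g_{n-1}\|^2},\qquad
\theta_n=1+\gamma_n\frac{\la g_n,d_{n-1}\ra}{\|g_{n-1}\|^2}
\quad\text{for }n\ge1.
\end{equation}
The choice $\gamma_n=0$ is a restart, and $\gamma_n\equiv1$ is the method
of \cite{ZZL}. Set $\gamma_0=0$ and $\theta_0=1$, and define
\[
D_n=\frac{d_n}{\|g_n\|^2},\qquad \tau_n=\alpha_n\|g_n\|^2,\qquad
w_n=\frac{\theta_n}{\|g_n\|^2}.
\]
Terms with index $-1$ are taken to be zero. The iteration becomes
\begin{equation}\label{scaled}
\theta_n=1+\gamma_n\la g_n,D_{n-1}\ra,\quad
D_n=\gamma_nD_{n-1}-w_ng_n,\quad x_{n+1}=x_n+\tau_nD_n.
\end{equation}
We average the errors with the weights that $D_n$ gives to the gradients:
\[
W_n=\gamma_nW_{n-1}+w_n,\qquad
W_n\bar\Delta_n=\gamma_nW_{n-1}\bar\Delta_{n-1}+w_n\Delta_n.
\]

\begin{proposition}\label{key}
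Let the directions be given by \eqref{dir} and \eqref{par}. The following
statements hold for all $n\in\mathbb N_0$.
\begin{itemize}
\item[(a)] For any stepsizes, $\la g_n,d_n\ra=-\|g_n\|^2$.
\item[(b)] Under \eqref{wolfe}, $\theta_n\ge1-\sigma$,
$\Delta_n\le\bar\Delta_n$ and $\|D_n\|^2\le(1+\sigma)W_n$.
\item[(c)] Under \eqref{wolfe} and (A),
\begin{equation}\label{master}
\Delta_n\le(1-\rho)\bar\Delta_n+\rho\sqrt{2/W_n}\,\dist(x_n,\Omega).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) By \eqref{scaled}, $\la g_n,D_n\ra=(\theta_n-1)-\theta_n=-1$.

(b) In view of (a), the Wolfe conditions read
\begin{equation}\label{wolfe2}
\Delta_n-\Delta_{n+1}\ge\delta\tau_n,\qquad \la g_{n+1},D_n\ra\ge-\sigma.
\end{equation}
Hence $\theta_n\ge1-\sigma$, and the weights $w_n$ are positive. Since the
errors decrease, $\Delta_n\le\bar\Delta_n$. Taking squared norms in
\eqref{scaled}, we obtain
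\begin{equation}\label{norm}
\|D_n\|^2=\gamma_n^2\|D_{n-1}\|^2+(2-\theta_n)w_n.
\end{equation}
As $2-\theta_n\le1+\sigma$, the last assertion follows by induction.

(c) Fix $x^*\in\Omega$ and put $S_n=\la D_n,x^*-x_n\ra$. We claim that
\begin{equation}\label{claim}
\rho S_n\ge W_n\big(\Delta_n-(1-\rho)\bar\Delta_n\big).
\end{equation}
Convexity gives $\la g_n,x_n-x^*\ra\ge\Delta_n$. Thus, by \eqref{scaled},
\[
S_n\ge\gamma_n\big(S_{n-1}-\tau_{n-1}\|D_{n-1}\|^2\big)+w_n\Delta_n.
\]
For $n=0$ this is \eqref{claim}. For $n\ge1$, part (b) and \eqref{wolfe2}
yield
\[
\rho\tau_{n-1}\|D_{n-1}\|^2\le\delta\tau_{n-1}W_{n-1}
\le W_{n-1}(\Delta_{n-1}-\Delta_n).
\]
If \eqref{claim} holds for $n-1$, it follows that
\[
\rho S_n\ge\gamma_nW_{n-1}\big(\Delta_n-(1-\rho)\bar\Delta_{n-1}\big)
+\rho w_n\Delta_n=W_n\big(\Delta_n-(1-\rho)\bar\Delta_n\big).
\]
This proves \eqref{claim} for every $x^*\in\Omega$. We choose the $x^*$
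nearest to $x_n$ and use $S_n\le\sqrt{2W_n}\,\|x^*-x_n\|$.
\end{proof}

Inequality \eqref{master} involves no smoothness. Once $W_n$ is large, it
keeps the current error a fixed fraction below the average error. The
role of the damping is to remove old errors from this average.

\begin{algorithm}[H]
\caption{Damped spectral CG method}\label{alg1}
\textbf{Input:} $x_0\in\R^m$, $0<\delta<\sigma<1$ and $p>0$.\\
\textbf{Step 0:} Set $n=0$ and $d_0=-g_0$.\\
\textbf{Step 1:} If $g_n=0$, stop.\\
\textbf{Step 2:} Find any $\alpha_n>0$ satisfying \eqref{wolfe} and set
$x_{n+1}=x_n+\alpha_nd_n$.\\
\textbf{Step 3:} Increase $n$ by one. Compute $d_n$ from \eqref{dir} and
\eqref{par} with $\gamma_n=n/(n+p)$, and return to Step 1.
\end{algorithm}

\begin{theorem}\label{main}
Let (A) hold, and let $0<\varepsilon<\Delta_0$, $a\in[0,1)$ and $H>0$
satisfy
\begin{equation}\label{growth}
R(t)\le Ht^a\quad\text{for all }t\in[\varepsilon,\Delta_0].
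\end{equation}
If $(p+1)\rho(1-a)\ge1$, then Algorithm~\ref{alg1} has
$\Delta_N\le\varepsilon$ whenever
\[
N\ge\frac{8(p+1)}{1-\sigma}\cdot\frac{G^2H^2}{\varepsilon^{2-2a}}.
\]
\end{theorem}

\begin{proof}
Suppose that $\Delta_N>\varepsilon$. Put $c=\rho/2$, $\omega=1/(2-2a)$ and
$B=(8H^2)^\omega$. Then $c<\omega\le(p+1)c$. Let
\[
M_n=\frac{(1-\sigma)(n+p+1)}{(p+1)G^2}.
\]
We have $M_n=\gamma_nM_{n-1}+(1-\sigma)/G^2$ and $w_n\ge(1-\sigma)/G^2$.
Hence $W_n\ge M_n$. We prove by induction that
\begin{equation}\label{ind}
\bar\Delta_nW_n^c\le BM_n^{c-\omega}\quad\text{for }0\le n\le N.
\end{equation}
If $\bar\Delta_n\le BW_n^{-\omega}$, then \eqref{ind} follows from
$W_n\ge M_n$. Otherwise,
$\sqrt{2/W_n}\,H\bar\Delta_n^a<\bar\Delta_n/2$. Since
$\dist(x_n,\Omega)\le H\Delta_n^a\le H\bar\Delta_n^a$, inequality
\eqref{master} then gives $\Delta_n\le(1-c)\bar\Delta_n$. This cannot
happen for $n=0$, because $\bar\Delta_0=\Delta_0$. For $n\ge1$,
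Lemma~\ref{avg} with $W'=\gamma_nW_{n-1}$ and $\eta=0$ yields
\[
\bar\Delta_nW_n^c\le\gamma_n^c\bar\Delta_{n-1}W_{n-1}^c
\le B\gamma_n^cM_{n-1}^{c-\omega}.
\]
The induction closes because
\[
\gamma_n^c\Big(\frac{M_n}{M_{n-1}}\Big)^{\omega-c}
=\Big(1-\frac p{n+p}\Big)^c\Big(1+\frac1{n+p}\Big)^{\omega-c}
\le\exp\frac{\omega-(p+1)c}{n+p}\le1.
\]
From \eqref{ind} we get
$\Delta_N\le\bar\Delta_N\le(8H^2/M_N)^\omega\le\varepsilon$, which is a
contradiction.
\end{proof}

The choice $p=2/\rho$ is admissible for all $a\le1/2$. Condition
\eqref{growth} always holds with $a=0$ and $H=R$. If $f$ is
$\mu_0$-strongly convex, it also holds with $a=1/2$ and $H^2=2/\mu_0$.
Thus one and the same iteration satisfies, for every $N\ge1$,
\begin{equation}\label{rates}
\Delta_N\le\sqrt{\frac{8(p+1)}{1-\sigma}}\,\frac{GR}{\sqrt N}
\qquad\text{and}\qquad
\Delta_N\le\frac{16(p+1)}{1-\sigma}\,\frac{G^2}{\mu_0N},
\end{equation}
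the second bound being valid in the strongly convex case.

The classical argument of \cite{NY} shows that Theorem~\ref{main} has the
best possible order, whatever line search is used. We include it for
completeness.

\begin{proposition}\label{opt}
Let $a\in[0,1)$ and $N\in\mathbb N$. There is a smooth function satisfying
(A) with $G\le1$, and satisfying \eqref{growth} with $\varepsilon=1$ and
$H=4\sqrt{N+1}$, such that $\Delta_N>1$ for every sequence with
$x_n\in x_0+\operatorname{span}\{g_0,\dots,g_{n-1}\}$.
\end{proposition}

\begin{proof}
Choose $z\in\R^{N+1}$ with strictly decreasing coordinates in $(2,3)$, and
let $x_0=0$. Apply Lemma~\ref{moll} to $\phi(x)=\|x-z\|_\infty$ with a
small $r_0$. If $x$ is supported on the first $n$ coordinates, then near
$x$ the function $\phi$ depends only on the first $n+1$ coordinates. By
induction, the last coordinate of $x_N$ is zero. Hence
$\Delta_N\ge2-r_0>1$. Finally, $z\in\Omega$ by symmetry, and the level set
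lies in $\{\phi\le4\}$. Thus $R(t)\le H\le Ht^a$ for $t\ge1$.
\end{proof}

Other values of $G$, $H$ and $\varepsilon$ are obtained by scaling $f$
and $x$.

\begin{remark}\label{cost}
(i) Suppose that $\nabla f$ is $L$-Lipschitz and $\Delta_n\ge\varepsilon$.
Since $\theta(2-\theta)\le1$ and $\|g_i\|\ge\varepsilon/R$ for $i\le n$,
identity \eqref{norm} gives $\|D_n\|\le\sqrt{n+1}\,R/\varepsilon$. By
convexity, the steps $\tau$ satisfying \eqref{wolfe2} form an interval
$[\tau',\tau'']$, and a rejected trial shows on which side of it the trial
lies. On $[0,\tau']$ the slope of $f(x_n+\tau D_n)$ increases from $-1$ to
$-\sigma$, and on $[\tau',\tau'']$ it is at most $G\|D_n\|$. Hence
\[
\frac{1-\sigma}{L\|D_n\|^2}\le\tau'\le\frac{\Delta_0}{\sigma},\qquad
\frac{\tau''}{\tau'}\ge1+\frac{\sigma-\delta}{G\|D_n\|+\delta}.
\]
Doubling and bisection in the variable $\log\tau$ therefore find a Wolfe
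step with
\[
O\big(\log(2G\|D_n\|)+\log\log(3+\Delta_0+L\|D_n\|^2)\big)
\]
evaluations. When $L=O(1/\lambda)$, the smoothing parameter enters this
count only through $\log\log(1/\lambda)$.

(ii) The proofs of Proposition~\ref{key} and Theorem~\ref{main} apply
unchanged to a nondifferentiable convex $f$, with subgradients $g_n$ and
steps $\tau_n\ge0$. A minimizer of $f(x_n+\tau D_n)+\sigma\tau$ over
$\tau\ge0$ satisfies \eqref{wolfe2} with a suitable subgradient.
\end{remark}

We now treat sharp problems, which correspond to $a=1$. A \emph{cycle of
length $\ell$} consists of $\ell$ Wolfe steps with the parameters
\eqref{par}, where $\gamma_n=0$ in the first step and $\gamma_n=1$ in the
others. Put
\[
Q(t)=\frac{8G(t)^2R(t)^2}{(1-\sigma)t^2}.
\]

\begin{lemma}\label{cycle}
Under (A), a cycle of length $\ell\ge Q(t)$ that starts with error $t$
ends with error at most $(1-\rho/2)t$.
\end{lemma}

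\begin{proof}
At the last step of the cycle, $\bar\Delta_n\le t$ and
$W_n\ge(1-\sigma)\ell/G(t)^2\ge8R(t)^2/t^2$. The assertion follows from
\eqref{master} and $\Delta_{n+1}\le\Delta_n$.
\end{proof}

The required length can be found without knowing $f^*$ or $Q$. Function
values have been used to adapt the restart period of accelerated methods
\cite{AKL}. Without smoothness, short cycles may stall away from $\Omega$,
so we check them against occasional long cycles.

\begin{algorithm}[H]
\caption{Restarted spectral CG method}\label{alg2}
\textbf{Input:} $x_0\in\R^m$ and $0<\delta<\sigma<1$.\\
\textbf{Step 0:} Set $c=\rho/2$, $\ell=1$ and $j=0$.\\
\textbf{Step 1:} Run $2^j$ cycles of length $\ell$ (the short cycles).\\
\textbf{Step 2:} Run one cycle of length $2^j\ell$, ending at $x$.\\
\textbf{Step 3:} If some cycle of Step 1 went from $x'$ to $x''$ with
$f(x')-f(x'')<c\,(f(x')-f(x))$, double $\ell$ and set $j=0$. Otherwise,
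increase $j$ by one. Return to Step 1.
\end{algorithm}

Step 3 requires storing only the largest value of
$f(x')-(f(x')-f(x''))/c$.

\begin{theorem}\label{linear}
Let (A) hold, let $0<\varepsilon<\Delta_0$, and suppose that $Q(t)\le K$
for all $t\in[\varepsilon,\Delta_0]$. Then Algorithm~\ref{alg2} reaches an
error of at most $\varepsilon$ within
\[
48\rho^{-2}K\log(\Delta_0/\varepsilon)+16K(2+\log_2K)
\]
iterations.
\end{theorem}

\begin{proof}
Call one pass through Steps 1--3 a round. It costs $2^{j+1}\ell$
iterations. Consider the rounds that begin with error greater than
$\varepsilon$, and group those with the same $\ell$ into a phase. By
Lemma~\ref{cycle}, a length $\ell\ge K$ is never doubled while the error
exceeds $\varepsilon$. Hence $\ell<2K$, and there are $P\le2+\log_2K$
phases.

Consider first the rounds that are not the last of their phase. Those with
$2^j\ell<K$ cost at most $4K$ per phase. If $2^j\ell\ge K$, then
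Lemma~\ref{cycle} applies to the long cycle, so
$f(x)-f^*\le(1-c)(f(x')-f^*)$ for each short cycle of the round. As $\ell$
was not doubled,
\[
f(x')-f(x'')\ge c\,(f(x')-f(x))\ge c^2(f(x')-f^*).
\]
There are at most $c^{-2}\log(\Delta_0/\varepsilon)$ such short cycles in
all, and each accounts for $2\ell<4K$ iterations.

The last round of a phase costs twice as much as the preceding round, or
less than $4K$ if $j=0$. The total cost is therefore at most
$3\big(4KP+4Kc^{-2}\log(\Delta_0/\varepsilon)\big)+4KP$.
\end{proof}

If \eqref{growth} holds with $a=1$, we can take $K=8G^2H^2/(1-\sigma)$. If
$f$ is $\mu_0$-strongly convex with an $L$-Lipschitz gradient, then
$G(t)^2\le2Lt$ and $R(t)^2\le2t/\mu_0$, so we can take
$K=32L/((1-\sigma)\mu_0)$.

\section{Worst-case comparisons}

In this section we examine two existing methods, first MDDLSCG and then
the Dai--Yuan method.

\subsection{The modified Dai--Liao spectral method}

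After an exact line search, MDDLSCG takes the direction
\begin{equation}\label{HS}
d_{n+1}=-g_{n+1}+\frac{\la g_{n+1},z_n\ra}{\la d_n,z_n\ra}d_n,\qquad
z_n=y_n+\nu\|g_n\|^rs_n,
\end{equation}
whatever its other parameters are. With $\nu=0$, this is the common
direction of the Hestenes--Stiefel, Polak--Ribi\`ere, Dai--Liao and
Hager--Zhang methods. Periodic orbits have been used to defeat CG methods
on nonconvex functions \cite{Powell} and the heavy-ball method on convex
functions \cite{GTD}. In our example, three coordinates cycle around a
kink while the fourth advances by $O(\lambda)$ per step.

\begin{theorem}\label{DL}
Let $\delta\le1/6$, $\nu\ge0$ and $r>0$. For every sufficiently small
$\lambda>0$, there are a point $x_0\in\R^4$ and a function
$f(x)=\sum_{i=1}^6\psi_\lambda(\la a_i,x\ra-b_i)$, with data depending on
$\lambda$, such that (A) and the following statements hold.
\begin{itemize}
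\item[(a)] The method \eqref{HS}, with $d_0=-g_0$ and exact line searches,
has $\Delta_n>\Delta_0/2$ for all $n\le1/(5\lambda)$. The steps leading to
these iterates are unique and satisfy the strong Wolfe conditions.
\item[(b)] $G(t)R(t)\le Ct$ for all $t\in(0,\Delta_0]$, where $C$ is an
absolute constant. Hence Algorithm~\ref{alg2} needs
$O(\log(2\Delta_0/\varepsilon))$ iterations for every
$\varepsilon<\Delta_0$, uniformly in $\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the orbit.} Put $\xi=1-\lambda$, and let $\beta$ be close to
$\beta_*=(\sqrt5-1)/2$. Define sequences indexed by $\mathbb Z$ by
$(\pi_0,\pi_1,\pi_2)=(1,1,\xi)$, $\pi_{n+3}=-\pi_n$ and
\[
q_n=-\frac{\pi_n+\beta\pi_{n-1}+\beta^2\pi_{n-2}}{1+\beta^3},\qquad
u_n=-\frac{q_n+q_{n+1}+q_{n+2}}2.
\]
Then $q_n=-\pi_n+\beta q_{n-1}$ and $u_{n+1}=u_n+q_n$. Define $\eta>0$ and
$\alpha>0$ by
\[
\eta^2=(1-\beta)(q_0+\xi q_1-q_2),\qquad \alpha=\lambda\xi/u_2.
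\]
These definitions make sense because, at $(\beta,\xi)=(\beta_*,1)$,
\begin{equation}\label{limits}
(q_0,q_1,q_2)=(0,-1,-1-\beta_*),\quad u_0=u_1=1+\tfrac{\beta_*}2,\quad
u_2=\tfrac{\beta_*}2,\quad \eta^2=\beta_*^3.
\end{equation}
Consider the vectors
\begin{gather*}
\bar g_n=(\pi_n,\pi_{n+1},\pi_{n+2},-\eta),\qquad
\bar d_n=\Big(q_n,q_{n+1},q_{n+2},\frac{\eta}{1-\beta}\Big),\\
\bar x_n=\alpha\Big(u_n,u_{n+1},u_{n+2},\frac{n\eta}{1-\beta}\Big).
\end{gather*}
They satisfy $\bar d_n=-\bar g_n+\beta\bar d_{n-1}$ and
$\bar x_{n+1}=\bar x_n+\alpha\bar d_n$. The choice of $\eta$ gives
$\la\bar g_{n+1},\bar d_n\ra=0$. The norms
$\|\bar g\|^2=2+\xi^2+\eta^2$ and
$\|\bar d\|^2=\|\bar g\|^2/(1-\beta^2)$ do not depend on $n$, and
$\la\bar g_{n+1},\bar g_{n+1}-\bar g_n\ra=1+\xi^2$. Thus the coefficient
in \eqref{HS} equals $\beta$ if and only if
\begin{equation}\label{root}
\beta\big(\|\bar g\|^2+\nu\alpha\|\bar g\|^r\|\bar d\|^2\big)-1-\xi^2=0.
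\end{equation}
For $\xi=1$ we have $\|\bar g\|^2=2(1+\beta+\beta^2)/(1+\beta^3)$. As
$\lambda\to0$, the left side of \eqref{root} therefore tends, uniformly
near $\beta_*$, to $2(\beta^2+\beta-1)/(1+\beta^3)$. This function changes
sign at $\beta_*$. We fix a root $\beta$ of \eqref{root} with
$\beta\to\beta_*$. All limits below are taken as $\lambda\to0$. In
particular, $\|\bar g\|^2\to2/\beta_*$, $\|\bar d\|^2\to2/\beta_*^2$ and
$2\lambda/\alpha\to\beta_*$.

Write $x=(x^1,\dots,x^4)$ and let
\[
\Phi(x)=\psi_\lambda(x^1)+\psi_\lambda(x^2)+\psi_\lambda(x^3)
+\psi_\lambda(\eta x^4-1).
\]
By \eqref{limits}, $\psi_\lambda'(\alpha u_n)=\pi_n$. Moreover,
$\eta\bar x_n^4=(2+o(1))\lambda n\le0.41$ for $0\le n\le1/(5\lambda)$.
Hence $\nabla\Phi(\bar x_n)=\bar g_n$ in this range.

\emph{Step 2: entering the orbit.} Let $\zeta>0$ solve
\[
\zeta+2\nu\alpha\|\bar d\|^r\zeta^r=(1-\beta^2)/\beta,
\]
so that $\zeta\to1$. Put $x_0=\bar x_1-2\alpha\bar d_0$ and
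$2v=-\zeta\bar d_0-(1,1,1,-\eta)$, and define
\[
f(x)=\Phi(x)+\Lambda(\la v,x\ra),\qquad
\Lambda(s)=\psi_\lambda(s)+\psi_\lambda(s+1).
\]
The function $\Lambda$ is constant and minimal on
$[-1+\lambda,-\lambda]$, and it has slope $2$ on $[\lambda,\infty)$. By
\eqref{limits}, $2v\to(-1,0,\beta_*,-\beta_*^{1/2})$. Therefore, uniformly
in $n\ge0$,
\[
\frac2\alpha\la v,\bar x_n\ra=-u_n+\beta_*u_{n+2}-n+o(n+1).
\]
To two decimals, the limits for $n=0,1,2,3$ are $-1.12$, $-3.12$, $-3.12$
and $-1.88$. Also $|-u_n+\beta_*u_{n+2}|<2.2$ for every $n$. Since
$2\lambda/\alpha<0.62$, we obtain
\[
-\tfrac12<\la v,\bar x_n\ra<-\lambda\quad\text{for }1\le n\le1/(5\lambda).
\]
Thus $\nabla f(\bar x_n)=\bar g_n$ for these $n$. At
$x_0=2\bar x_0-\bar x_1$, the corresponding limit is $0.88$, so
$\la v,x_0\ra>\lambda$. The first three coordinates of $x_0$ also exceed
$\lambda$. Hence $g_0=(1,1,1,-\eta)+2v=-\zeta\bar d_0$.

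The first direction is thus $\zeta\bar d_0$, and $\bar x_1$ minimizes $f$
along it. The equation for $\zeta$ says precisely that \eqref{HS} gives
$d_1=-\bar g_1+\beta\bar d_0=\bar d_1$. By Step 1, the method then follows
the points $\bar x_n$. Each line minimizer is unique, since one of its
coordinates equals $\pm\lambda\xi\in(-\lambda,\lambda)$, and the
corresponding coordinate of the incoming direction is a nonzero multiple
of $q_1$.

\emph{Step 3: the estimates.} The ratio of the decrease of $f$ to
$-\la g_n,s_n\ra$ is
$\eta^2/((1-\beta)\|\bar g\|^2)\to\beta_*^2/2>1/6$ for $n\ge1$. In the
first step, the decrease is at least
$\Phi(x_0)-\Phi(\bar x_1)=\alpha(2/\beta_*+\beta_*+o(1))$, while
$-\la g_0,s_0\ra=\alpha(4/\beta_*^2+o(1))$. This ratio exceeds $1/3$. As
the searches are exact, the strong Wolfe conditions hold.

The point $x^*=(0,0,0,1/\eta)$ satisfies
$\la v,x^*\ra\to-1/(2\beta_*)\in(-1,0)$. Hence it minimizes both terms of
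$f$, and $f-f^*\ge\Phi$. In particular, (A) holds. We have
$\Delta_0=1+O(\lambda)$ and $\Delta_n\ge0.59-\lambda/2$ for
$n\le1/(5\lambda)$. This proves (a).

The inequality $f-f^*\ge\Phi$ gives $R(t)=O(t+\sqrt{\lambda t})$. The
gradient of $f$ is $O(1)$ and is Lipschitz with constant $O(1/\lambda)$,
so $G(t)=O(\min\{1,\sqrt{t/\lambda}\})$. Thus $G(t)R(t)=O(t)$, and (b)
follows from Theorem~\ref{linear}.
\end{proof}

\subsection{The Dai--Yuan method}

If $\gamma_n=1$ for all $n\ge1$, then
$\theta_n=\la d_{n-1},y_{n-1}\ra/\|g_{n-1}\|^2$, and $d_n/\theta_n$ is the
Dai--Yuan direction. Since the Wolfe conditions are invariant under
positive scaling of the direction, the two methods have the same
admissible iterates. We now determine their worst-case rate under (A).

\begin{theorem}\label{DYthm}
The following statements hold for the Dai--Yuan method without restarts.
\begin{itemize}
\item[(a)] Under (A) and \eqref{wolfe}, for every $N\in\mathbb N_0$,
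\[
\Delta_N\le\Big(1+\frac{2\sqrt2}{1-2\rho}\Big)
\frac{GR}{((1-\sigma)(N+1))^{\rho}}.
\]
\item[(b)] Let $\delta\le1/2$. There is $c_0=c_0(\delta,\sigma)>0$ such
that, for every $N\ge1$, some smooth function of $O(\sqrt N)$ variables
satisfying (A) admits strong Wolfe steps with
$\Delta_N\ge c_0GRN^{-\rho}>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{master} and Lemma~\ref{avg} with $c=\rho$,
\[
\bar\Delta_nW_n^\rho\le\bar\Delta_{n-1}W_{n-1}^\rho
+\sqrt2Rw_nW_n^{\rho-3/2}.
\]
The sum of $w_nW_n^{\rho-3/2}$ over $n\ge1$ is at most
$\int_{W_0}^\infty s^{\rho-3/2}\,ds$. Also $\Delta_0\le RW_0^{-1/2}$.
Hence
\[
\bar\Delta_NW_N^\rho\le\Big(1+\frac{2\sqrt2}{1-2\rho}\Big)RW_0^{\rho-1/2}.
\]
It remains to use $W_0\ge G^{-2}$ and $W_N\ge(1-\sigma)(N+1)G^{-2}$.

(b) The iterates will follow a polygon. Each edge is one step, in which
the first Wolfe condition is almost tight. At each vertex the direction
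turns through many tiny steps, in which the second condition is tight.

\emph{Step 1: the polygon.} Let $e_0,e_1,\dots$ be orthonormal, and let
$T$ be a large constant depending on $\delta$ and $\sigma$. The vertices
are $X_0=Te_0$ and $X_j=v_je_j$ for $j\ge1$. The value assigned to $X_j$
is $v_j$, where $v_0=3$ and $v_1=1$. We write
\[
X_{j+1}-X_j=t_jP_j,\qquad b_j=\|P_j\|,
\]
where $P_j$ is the scaled direction \eqref{scaled} used on this edge. We
take $t_0=4$ and assign to $X_0$ the gradient $g=-P_0/b_0^2$. Then
$b_0\ge T/4$ and $\la g,X_0\ra=4T^2/(T^2+1)\ge v_0$. Given $P_{j-1}$ with
$j\ge1$, put $b=b_{j-1}$ and
\begin{equation}\label{values}
v_{j+1}=v_j\big(1-\sqrt2\,\delta/b\big).
\end{equation}
This fixes $X_{j+1}$. The length of $P_j$ is determined by the turn at
$X_j$.

\emph{Step 2: the turn at $X_j$.} Let $\Pi$ be the plane spanned by the
two edge vectors at $X_j$. The foot of the perpendicular from the origin
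to the triangle $X_{j-1}X_jX_{j+1}$ is interior to it, with barycentric
coordinates proportional to $\|X_i\|^{-2}$. Hence the projection of $e_j$
onto $\Pi$ is a positive combination of $X_j-X_{j-1}$ and $X_j-X_{j+1}$.
We can therefore parametrize the unit circle of $\Pi$ by arc length as
$u(\vartheta)$, so that $\la u(\vartheta),e_j\ra=-\kappa\sin\vartheta$
with $\kappa>0$, and so that the incoming and outgoing edges have angles
$-\pi/2<\vartheta^-<0<\vartheta^+<\pi/2$.

For an integer $k$, put $l_1=0$ and $l_2=\dots=l_k=\sigma$. Define $h$ and
$\vartheta^-=\vartheta_0<\dots<\vartheta_k=\vartheta^+$ by
\[
\int_{\vartheta_{i-1}}^{\vartheta_i}\frac{d\vartheta}{\cos\vartheta}
=(1-l_i)h.
\]
Note that $1/h$ is an increasing affine function of $k$. Put
$\varphi_i=\vartheta_i-\vartheta_{i-1}$. For small $h$, the equation
\[
q\cos\varphi_i-1=l_i(q^2-q\cos\varphi_i)
\]
has a root $q_i=1+O(\varphi_i^2)$ with $q_i>1$. Let $E_0=P_{j-1}$ and
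\[
E_i=q_i\|E_{i-1}\|u(\vartheta_i),\qquad
\hat g_i=-(1-l_i)\frac{E_i-E_{i-1}}{\|E_i-E_{i-1}\|^2},\qquad P_j=E_k.
\]
The equation for $q_i$ says that
$\la E_i-E_{i-1},E_{i-1}\ra=l_i\la E_i-E_{i-1},E_i\ra$. With
$\hat w_i=(1-l_i)/\|\hat g_i\|^2$, it follows that
\begin{equation}\label{turn}
\la\hat g_i,E_{i-1}\ra=-l_i,\qquad\la\hat g_i,E_i\ra=-1,\qquad
E_i=E_{i-1}-\hat w_i\hat g_i.
\end{equation}
This is the recursion \eqref{scaled} with $\gamma_n=1$.

Since $\varphi_i=(1-l_i)h\cos\vartheta_i\,(1+O(h))$, we have
$\|E_i\|=b(1+O(h))$ and
\begin{equation}\label{asym}
\hat g_i=-\frac{u'(\vartheta_i)+O(h)}{bh\cos\vartheta_i},\qquad
\la\hat g_i,e_j\ra=\frac{\kappa/h+O(1)}b.
\end{equation}
For $j=1$, the constants here may depend on $T$. We take $k$ so large that
$\la\hat g_i,e_1\ra\ge1$ and that $h$ is as small as is required below.
For $j\ge2$, the triangle is almost equilateral:
$\vartheta^\pm=\pm\pi/3+O(1/b)$ and $\kappa=\sqrt{2/3}+O(1/b)$. The
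constants are then independent of $j$ and $T$. We take the least $k$ with
$\kappa/h\ge b+C_0$, where $C_0$ bounds the term $O(1)$ in \eqref{asym}.
Then $h=O(1/T)$ and
\begin{equation}\label{tight}
k\asymp b,\qquad\|\hat g_i\|\asymp1,\qquad
1\le\la\hat g_i,e_j\ra\le1+O(1/b).
\end{equation}
In both cases $b\le b_j<\sqrt2\,b$. Using \eqref{values}, $\delta\le1/2$
and $v_j\le\|X_{j+1}-X_j\|\le\sqrt2v_j$, we obtain
\begin{equation}\label{edge}
\delta t_j\le v_j-v_{j+1}<t_j.
\end{equation}
This also holds for $j=0$.

By \eqref{asym}, we can write
$\la\hat g_i,u(\vartheta)\ra=-\|\hat g_i\|\sin(\vartheta-\zeta_i)$ with
$\zeta_i=\vartheta_i+O(h)$. The first identity in \eqref{turn} gives
$\int_{\zeta_i}^{\vartheta_{i-1}}d\vartheta/\cos\vartheta=l_ih(1+O(h))$.
Hence $\vartheta_0\le\zeta_i\le\vartheta_{i-1}$ for small $h$. The norms
$\|E_s\|$ increase with $s$, and $\vartheta^+-\vartheta^-$ is bounded away
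from $\pi$. Consequently,
\begin{equation}\label{signs}
\la\hat g_i,E_s\ra\le-1\ \ (s\ge i),\qquad
\la\hat g_i,E_s\ra\ge-\sigma\ \ (s<i),\qquad
\la\hat g_i,E_0\ra\ge0.
\end{equation}

\emph{Step 3: the rate.} Let $j\ge2$. By \eqref{norm}, \eqref{turn} and
\eqref{tight},
\begin{align*}
b_j^2-b_{j-1}^2=\sum_{i=1}^k(1+l_i)\hat w_i
&=(1+\sigma)\la P_{j-1}-P_j,e_j\ra+O(1)\\
&=\frac{1+\sigma}{\sqrt2}(b_{j-1}+b_j)+O(1).
\end{align*}
Thus $b_j=b_{j-1}+(1+\sigma)/\sqrt2+O(1/b_{j-1})$, and $b_j\asymp j$ once
$T$ is fixed and large. Together with \eqref{values}, this gives
\[
v_{j+1}b_j^{2\rho}=v_jb_{j-1}^{2\rho}\big(1+O(b_{j-1}^{-2})\big).
\]
Hence $v_j\asymp j^{-2\rho}$. The $j$th turn uses $k\asymp j$ gradients.
When all gradients are listed in order, the one with index $N$ therefore
belongs to a vertex $X_J$ with $J\asymp\sqrt N$ and
$v_J\asymp N^{-\rho}$. We end the construction after this turn.

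\emph{Step 4: the function.} Let $g_n$ and $D_n$ be the listed gradients
and directions. Starting from $x_0=X_0$ and $f_0=3$, define points $x_n$
and values $f_n$ as follows. The step along $P_j$ has $\tau_n=t_j$ and
lowers the value by $v_j-v_{j+1}$. Each step along $E_1,\dots,E_{k-1}$ in
a turn has $\tau_n=\eta$ and lowers the value by $\eta(1+\sigma)/2$. By
\eqref{turn} and \eqref{edge}, these data satisfy the strong Wolfe
conditions. We claim that, for small $\eta>0$,
\begin{equation}\label{strict}
f_{n'}>f_n+\la g_n,x_{n'}-x_n\ra\quad\text{whenever }n'\ne n.
\end{equation}
Within one turn, this follows from \eqref{signs} and
$\sigma<(1+\sigma)/2<1$. If $n$ and $n'$ belong to different vertices
$X_j$ and $X_{j'}$, it suffices to check \eqref{strict} at $\eta=0$. For
$j'=j+1$, the right side is at most $v_j-t_j<v_{j+1}$. For $j'=j-1$, it is
at most $v_j<v_{j-1}$. For $|j'-j|\ge2$, it equals
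$v_j-\la g_n,X_j\ra\le0$. This proves the claim.

Now let
\[
\phi(x)=\max\Big\{\|x\|/T,\ \max_n\big(f_n+\la g_n,x-x_n\ra\big)\Big\}.
\]
Near $x_n$, only the $n$th affine function is active. For small $r_0$,
Lemma~\ref{moll} yields a smooth convex $f$ with $f(x_n)=f_n$ and
$\nabla f(x_n)=g_n$. Its gradient is bounded independently of $N$. Since
$f(x)\ge\|x\|/T$, assumption (A) holds and $R\le6T$. Finally,
$\la g_n,X_j\ra\ge v_j$ for each gradient at $X_j$, so $f(0)\to0$ as
$\eta,r_0\to0$. We can thus arrange that
$\Delta_N\ge f_N-f(0)\ge v_J/2$.
\end{proof}

For $\delta=0.01$ and $\sigma=0.1$, the values used in most experiments of
\cite{SSGR}, the exponent is $\rho=1/110$. By \eqref{rates}, damping
raises it to $1/2$ with the same line search.

\section{Application to compressed sensing}

Let $x^\natural\in\R^m$ have at most $k$ nonzero entries, where
$1\le k\le m$, and suppose that we observe $b=Ax^\natural+e$. The model
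used in \cite{SSGR} is
\[
F_\lambda(x)=\frac12\|Ax-b\|^2+\mu\sum_{i=1}^m\psi_\lambda(x^i),
\qquad\mu>0.
\]
We write $F_0$ for the objective with the penalty $\mu\|x\|_1$. Then
$0\le F_0-F_\lambda\le\mu m\lambda/2$. For recovery, we assume that there
are $C_1,C_2>0$ with
\begin{equation}\label{nsp}
\|x-x^\natural\|\le\frac{C_1}{\sqrt k}\big(\|x\|_1-\|x^\natural\|_1\big)
+C_2\|A(x-x^\natural)\|\quad\text{for all }x\in\R^m.
\end{equation}
This follows from the $\ell_2$-robust null space property of order $k$
\cite[Theorem 4.25]{FR}. Normalized Gaussian matrices with at least a
constant times $k\log(2m/k)$ rows have that property, with absolute
constants, with high probability \cite[Chapters 6 and 9]{FR}.

\begin{theorem}\label{CS}
Let $f=F_\lambda$.
\begin{itemize}
\item[(a)] For any $A$ and $b$, Algorithm~\ref{alg1} with $p=2/\rho$
satisfies $\Delta_N\le C/\sqrt N$ for all $N\ge1$, where $C$ does not
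depend on $\lambda\in(0,1]$.
\item[(b)] Suppose that \eqref{nsp} holds, $\|e\|\le\mu\sqrt k$ and
$0<\lambda\le\mu k/m$. Put $S=F_0(x_0)/(\mu^2k)$ and $K=m/k+\|A\|^2S$.
Then Algorithm~\ref{alg2} satisfies
\[
\|x_n-x^\natural\|\le C\mu\sqrt k\quad\text{for all }
n\ge CK\log(2+K+S),
\]
where $C$ depends only on $C_1$, $C_2$, $\delta$ and $\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $F_\lambda$ is convex and coercive, so (A) holds, and
$\Delta_0\le F_0(x_0)$. For $x^*\in\Omega$, convexity of the penalty gives
$\frac12\|A(x-x^*)\|^2\le F_\lambda(x)-f^*$. Since
$\nabla F_\lambda(x^*)=0$ and $|\psi_\lambda'|\le1$, we obtain
\begin{equation}\label{Gt}
G(t)\le\|A\|\sqrt{2t}+2\mu\sqrt m.
\end{equation}

(a) On the level set, $\|x\|_1\le F_0(x_0)/\mu+m/2$. Thus $G$ and $R$ are
bounded independently of $\lambda$, and \eqref{rates} applies.

(b) Put $E=\mu^2k$ and $v=x-x^\natural$. We have
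$\la Av,e\ra\le\frac14\|Av\|^2+E$ and $\mu m\lambda\le E$. Hence
\[
F_\lambda(x)-F_\lambda(x^\natural)\ge\tfrac14\|Av\|^2
+\mu\big(\|x\|_1-\|x^\natural\|_1\big)-\tfrac32E.
\]
We multiply \eqref{nsp} by $\sqrt E/C_1$ and use
$(C_2/C_1)\sqrt E\,\|Av\|\le\frac14\|Av\|^2+(C_2/C_1)^2E$. Since
$F_\lambda(x^\natural)\ge f^*$, this gives
\begin{equation}\label{err}
\frac{\sqrt E}{C_1}\|x-x^\natural\|\le F_\lambda(x)-f^*
+\Big(\frac32+\frac{C_2^2}{C_1^2}\Big)E.
\end{equation}
It therefore suffices to reach $\Delta_n\le E$, and we may assume that
$\Delta_0>E$. Applying \eqref{err} to $x$ and to a minimizer, we find that
$R(t)=O(t/\sqrt E)$ for $t\ge E$. By \eqref{Gt}, $Q(t)=O(K)$ on
$[E,\Delta_0]$. The assertion now follows from Theorem~\ref{linear} with
$\varepsilon=E$.
\end{proof}

\section{Conclusions}

For convex functions with a bounded initial level set, a spectral CG
method with an ordinary Wolfe line search attains the optimal iteration
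complexity of nonsmooth optimization, with bounds independent of the
smoothing parameter. This depends on how quickly the direction forgets old
gradients. The Dai--Yuan method does not discount them, and its worst-case
exponent is $\delta/(1+\sigma)$ for $\delta\le1/2$. On the orbit of
Theorem~\ref{DL}, the Dai--Liao methods discount them by a fixed factor
and need at least $1/(5\lambda)$ iterations. The factor $n/(n+p)$ avoids
both effects.

These are worst-case results, and we have not compared the methods
numerically. The example of Theorem~\ref{DL} is a regression problem. We
leave open whether the same lower bound holds for the model $F_\lambda$
itself.

\end{document}
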